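# Confinement of Double Integrators by a Circling Leader: Uniformity Down to Zero Damping and the Exact Critical Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider planar double-integrator followers that are repelled, with a force proportional to distance$^{1-2\alpha}$, $\alpha>1$, by a leader that circles a slowly moving target. Elamvazhuthi, Wilson, and Berman proved local confinement for each fixed positive damping and sufficiently high frequency. Using KAM tori to construct a Lyapunov function, we show that damping is unnecessary. One frequency and one traversal time serve all damping coefficients in any bounded interval, including zero. This holds for followers that start nearly at rest in any compact part of the open disc bounded by the leader's orbit. It extends to every bounded set of initial velocities if and only if $\alpha\ge 3/2$. We then determine the lowest usable frequency of the circling leader, for every $\alpha>1$ and every damping coefficient. Below an explicit threshold, every follower escapes from a stationary target, and from a smooth target trajectory that is traversed slowly enough. Above it, an open set of followers is confined. At zero damping, this last statement is proved for a stationary target and excludes a discrete set of frequencies.

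## I. Introduction

In this work, we determine how little damping and how low a frequency are needed by the confinement strategy of Elamvazhuthi, Wilson, and Berman [1]. In that strategy, a repulsive leader circles a target at unit distance with angular frequency $\omega$, without measuring the followers. It is shown in [1] that followers with damping $k>0$ that start near the target with small velocity remain confined, provided that $\omega$ is large and the target is slow. The constants come from the exponential stability of an averaged system whose decay rate is at most $k/2$. The argument therefore gives no uniform bound as $k\to0$, and it does not apply to undamped double integrators. It also gives no necessary condition on $\omega$.

We first prove that the frequency and the traversal time can be chosen independently of $k\in[0,\bar k]$, for any $\bar k$, and that the followers need not start near the target (Theorem III.4). We then prove a sharp lower bound (Theorem IV.4). For a repulsion of magnitude $A\cdot\text{distance}^{1-2\alpha}$ with $\alpha>1$, some follower can remain forever inside the leader's orbit about a stationary target if and only if $\omega\ge\omega_*(k)$. The threshold is defined by a scalar inequality and satisfies
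$$
\omega_*(0)^2=A\,\frac{(2\alpha)^{2\alpha}}{(2\alpha-1)^{2\alpha-1}},\qquad \omega_*(0)^2-k^2\le\omega_*(k)^2\le\omega_*(0)^2. \tag{1}
$$

Several related problems have been studied since [1]. Bressan, Mazzola, and Nguyen [2] give conditions for one repelling agent to confine a set with first-order dynamics. Ko and Zuazua [3] analyze a second-order guidance model with friction, and [4] uses several defenders under feedback. Closest in geometry is [5], which finds stable equilibria for first-order evaders under a spiraling or circling herder and estimates their regions of attraction. The linearization of our system is the rotating saddle of the particle trapping literature [6], [7]. Its spectrum describes one periodic motion, whereas our lower bound excludes all confined motions. We are not aware of an earlier damping-uniform result or exact frequency threshold for the model in [1].

Our methods also have predecessors. The use of KAM tori as barriers in conservative systems with two degrees of freedom is due to Arnold [8], [9], and first integrals on Cantor families of tori were constructed by Pöschel [10]. For dissipative systems, [11] proves the persistence of individual tori after a drift parameter is adjusted. Here the tori need not survive the friction. We show instead that friction crosses a family of them inward, however weak it is. The lower bound uses a radial multiplier in the spirit of Morawetz [12], and it is an instance of the auxiliary function method for time averages [13].

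## II. Problem Statement

We identify $\mathbb R^2$ with $\mathbb C$. As in [1], a follower at $x$ responds to the leader at $x_l$ according to
$$
\ddot x+k\dot x=\frac{A(x-x_l)}{|x-x_l|^{2\alpha}}=-\nabla U(x-x_l),\qquad U(y)=\frac{A|y|^{2-2\alpha}}{2\alpha-2}. \tag{2}
$$
Throughout, $A>0$, $\alpha>1$, and $k\ge0$. The followers do not interact, so a statement about a set of initial states applies to any number of followers in that set.

A *trajectory* is an absolutely continuous map $\gamma:[0,1]\to\mathbb C$ with $\gamma(0)=0$. The target traverses it in time $T$ and then stops. The leader uses the input of [1],
$$
x_l(t)=\gamma_T(t)+e^{i\omega t},\qquad \gamma_T(t)=\gamma(\min\{t/T,1\}). \tag{3}
$$
A follower is *confined* as long as $|x-\gamma_T|<1$.

**Definition II.1.** A set of initial states is *uniformly confinable to radius* $\nu<1$ if, for every $\bar k>0$, there exists $\omega_0$ with the following property. For every trajectory $\gamma$ there exists $T_0$ such that all solutions starting in the set satisfy $|x(t)-\gamma_T(t)|\le\nu$ for all $t\ge0$, whenever $k\in[0,\bar k]$, $\omega\ge\omega_0$, and $T\ge T_0$.

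Our objectives are to find uniformly confinable sets and to find the least frequency at which any follower remains confined.

We work in a rotating frame. Given a $C^1$ function $\eta(t)$, let $q=e^{-i\omega t}(x-\gamma_T)$, $p=e^{-i\omega t}(\dot x-\eta)$, and $z=(q,p)$. Writing $X_F=(\nabla_pF,-\nabla_qF)$, we obtain
$$
\dot z=X_H+kZ+d(t),\qquad |d|\le|\eta-\dot\gamma_T|+|\dot\eta|+k|\eta|, \tag{4}
$$
where
$$
H=\tfrac12|p|^2+U(q-1)-U(1)-\omega L,\qquad L=\operatorname{Im}(\bar qp),\qquad Z=(0,-p).
$$
The angular momentum $L$ generates rotations of $z$. By the binomial series and Parseval's identity, the average of $H+\omega L$ over these rotations is
$$
E=\tfrac12|p|^2+W(|q|^2),\qquad W(u)=\frac{A}{2\alpha-2}\sum_{n\ge1}\left(\frac{(\alpha-1)_n}{n!}\right)^2u^n,
$$
where $(\cdot)_n$ is the rising factorial. The coefficients are positive and of order $n^{2\alpha-4}$. Hence $E_*:=W(1^-)$ is infinite if and only if $\alpha\ge3/2$.

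Averaging to any finite order leaves a remainder that exceeds the friction once $k$ is small enough. In the next section, we use KAM theory to control this remainder.

## III. Averaging Analysis

We begin with the integrable system $\dot z=X_E$. In Hénon's variable $u=|q|^2$ [14], its radial motion satisfies
$$
\dot u^2=8P(u),\qquad P(u)=Eu-Y(u)-L^2/2,\qquad Y(u)=uW(u).
$$
We call a pair $(E,L)$ *regular* if $0<E<E_*$ and $P$ is positive somewhere in $(0,1)$. The concave function $P$ then has two simple zeros $0\le u_1<u_2<1$. The corresponding level set of $(E,L)$ is a torus on which $dE$ and $dL$ are independent and rotations act freely. This includes the case $L=0$. Let $\tau$ be the period of $u$, which is the period of the motion modulo rotations, and let $\Omega=2\pi/\tau$.

The following lemma shows that friction lowers $\Omega$ on average.

**Lemma III.1.**

(a) The mean of $Z\Omega$ over every regular torus is negative.

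(b) $\partial_E\Omega(E,0)>0$ for $0<E<E_*$.

(c) Let $\alpha\ge3/2$ and $L_1>0$. For all large $E$ and all $|L|\le L_1$, the pair $(E,L)$ is regular and $\partial_E\Omega>0$. Moreover, $\Omega\to\infty$ as $E\to\infty$, uniformly in $|L|\le L_1$.

*Proof.* In terms of divided differences, $P(u)=(u-u_1)(u_2-u)Y[u_1,u_2,u]$. Therefore
$$
\tau=\frac1{\sqrt2}\int_0^1\frac{ds}{\sqrt{s(1-s)Q_s}},\qquad Q_s=Y[u_1,u_2,(1-s)u_1+su_2]. \tag{5}
$$
Since $Y'''>0$, we have $\partial\tau/\partial u_1<0$ and $\partial\tau/\partial u_2<0$. If $L=0$, then $u_1=0$ and $W(u_2)=E$, which gives (b).

Let $\langle\cdot\rangle$ denote the mean over the torus. We have $ZE=-|p|^2$ and $ZL=-L$. Differentiating $P(u_j)=0$ gives
$$
P'(u_j)\langle Zu_j\rangle=u_j\big(\langle|p|^2\rangle-v_j^2\big),\qquad v_j^2=2(E-W(u_j)).
$$
Here $v_1^2$ and $v_2^2$ are the maximum and minimum of $|p|^2$ on the torus, and $P'(u_1)>0>P'(u_2)$. Thus $\langle Zu_1\rangle\le0$ and $\langle Zu_2\rangle<0$, which gives (a). The computation for (c) is in the Appendix. ∎

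We define a *collar* to be a rectangle $[E_1,E_2]\times[-L_1,L_1]$ of regular pairs, with $L_1>0$, on which $\partial_E\Omega>0$ and
$$
\max_{|L|\le L_1}\Omega(E_1,L)<\min_{|L|\le L_1}\Omega(E_2,L). \tag{6}
$$
By Lemma III.1(b), any $0<E_1<E_2<E_*$ give a collar when $L_1$ is small. By Lemma III.1(c), if $\alpha\ge3/2$, then there are collars with $L_1$ and $E_1$ both arbitrarily large.

Fix a collar and $E_3\in(E_2,E_*)$, and set $\epsilon=1/\omega$. Twenty steps of the standard averaging procedure for the rotation action [9, Ch. 6] give a real analytic symplectic map $\Psi=\mathrm{id}+O(\epsilon)$ such that
$$
H\circ\Psi=-\omega L+E_\epsilon+O(\epsilon^{20}). \tag{7}
$$
The function $E_\epsilon=E+O(\epsilon)$ is rotation invariant and polynomial in $\epsilon$. Each step only integrates a function of zero mean along the rotation orbits, so no small divisors occur. The estimates hold on a fixed complex neighborhood of $\{E\le E_3\}$, and hence also for derivatives. In the new coordinates, again denoted by $z$, system (4) becomes
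$$
\dot z=X_{H\circ\Psi}+kZ+O(k\epsilon+|d|). \tag{8}
$$

We use the following case of the KAM theorem with parameters.

**KAM theorem** ([15, Theorem A], with two frequencies and Diophantine exponent 2). *Let $\Xi\subset\mathbb R^2$ be a bounded domain and $\mu,\rho,s\in(0,1]$. Let $\Xi_\mu$ consist of the $\xi\in\Xi$ at distance at least $\mu$ from $\partial\Xi$ such that $|j\cdot\xi|\ge\mu|j|^{-2}$ for all $j\in\mathbb Z^2\setminus\{0\}$. Let $F(y,\theta;\xi)$, $\theta\in\mathbb T^2$, be real analytic and bounded by $\delta$ on the complex domain $|y|<\rho$, $|\operatorname{Im}\theta|<s$, $\operatorname{dist}(\xi,\Xi_\mu)<\mu$.*

*There is a constant $C=C(s)$ such that the following holds if $C\delta\le\mu\rho$. For each $\xi\in\Xi_\mu$ there are $\varphi(\xi)\in\Xi$ and an embedding $\Phi(\cdot,\xi)$ of $\mathbb T^2$ whose image is invariant for the Hamiltonian $\varphi(\xi)\cdot y+F(y,\theta;\varphi(\xi))$. The maps $\varphi(\xi)-\xi$ and $\Phi(\theta,\xi)-(0,\theta)$ have sup norms and Lipschitz constants at most $C\delta/(\mu^2\rho)$.*

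The next lemma constructs a Lyapunov function for small $k$. It is a Cantor staircase that varies only across KAM tori, so the dynamics in the gaps between the tori never need to be estimated.

**Lemma III.2.** Let $\mathcal N$ be the set of states with $(E,L)$ in the collar, and let $0<L_0<L_1$. There exist positive constants $k_0,\epsilon_0,c,C$ with the following property. For all $k\in[0,k_0]$ and $\epsilon\in(0,\epsilon_0]$, there is a Lipschitz function $V$ on $\mathcal N$ such that $V=0$ where $E=E_1$, $V\ge c$ where $E=E_2$, and
$$
\dot V\le C\,(|d|-ck)_+ \tag{9}
$$
almost everywhere along solutions of (8) in $\mathcal N\cap\{|L|\le L_0\}$.

*Proof.* We first move the oscillating part of the friction into the Hamiltonian. The collar conditions persist on a slightly larger rectangle. Over it, the Liouville–Arnold theorem gives analytic action-angle variables $(J,L,\theta)$ with $\partial E/\partial J=\Omega$. Let $\bar Z$ be the average of $Z$ under translations of $\theta$, and let $\varpi$ be the symplectic form.

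Both $\iota_Z\varpi$ and $\iota_{\bar Z}\varpi$ have exterior derivative $-\varpi$. Their difference is closed and has zero average, so it is exact. Hence $Z=\bar Z+X_S$ for an analytic function $S$. Since $Z$ and $\bar Z$ are rotation invariant, we may take $S$ to be rotation invariant. With $\tilde H=H\circ\Psi+kS$, system (8) reads
$$
\dot z=X_{\tilde H}+D,\qquad D=k\bar Z+O(k\epsilon+|d|). \tag{10}
$$

The function $\tilde E=E_\epsilon+kS$ is rotation invariant and is therefore integrable. For small $(k,\epsilon)$, the pair $(\tilde E,L)$ has action-angle variables that depend analytically on $(k,\epsilon)$. We again denote them by $(J,L,\theta)$, and define
$$
\tilde\Omega=\frac{\partial_J\tilde E}{1-\epsilon\,\partial_L\tilde E}.
$$
As $(k,\epsilon)\to0$, we have $\tilde\Omega\to\Omega$ on a complex neighborhood of $\mathcal N$. Hence $(\tilde\Omega,L,\theta)$ are coordinates near $\mathcal N$, with uniform bounds. By Lemma III.1(a), $\bar Z\tilde\Omega$ is bounded above on $\mathcal N$ by a negative constant.

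We next construct invariant tori of $\tilde H$. Choose $a_1<a_1'<a_2'<a_2$ strictly between the two sides of (6), and choose $L'\in(L_0,L_1)$. Let $\Xi$ be the image of $(a_1,a_2)\times(-L_1,L_1)$ under the injective map
$$
(\tilde\Omega,L)\mapsto\xi=(L+L_1+1)\,(\epsilon\tilde\Omega,-1), \tag{11}
$$
and let $I(\xi)=(J,L)$ be the corresponding actions. A complex change of size $\epsilon^3$ in $\xi$ changes $I(\xi)$ by $O(\epsilon^2)$, so it stays within the domain of analyticity.

The gradient of $-L+\epsilon\tilde E$ at $I(\xi)$ equals $\xi/m(\xi)$, where $m=(L+L_1+1)/(1-\epsilon\partial_L\tilde E)$ is bounded. By (7) and Taylor's formula,
$$
m(\xi)\,\epsilon\tilde H(I(\xi)+y,\theta)=\mathrm{const}(\xi)+\xi\cdot y+O(|y|^2+\epsilon^{21}).
$$
The factor $m(\xi)\epsilon$ only rescales time. We apply the KAM theorem with fixed $s$ and with $\mu=\epsilon^3$, $\rho=\epsilon^{10}$, and $\delta=O(\epsilon^{20})$. Its error bound is then $O(\epsilon^4)$.

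Define the closed set
$$
\mathcal C=\{a\in[a_1',a_2']:\ |j_1\epsilon a-j_2|\ge\epsilon^3|j|^{-2}\text{ for all }j\ne0\}.
$$
Each $j_1\neq0$ removes $O(1+\epsilon|j_1|)$ intervals of length at most $2\epsilon^2|j_1|^{-3}$. Thus $\mathcal C$ has measure $a_2'-a_1'-O(\epsilon^2)$. For small $\epsilon$, the map (11) sends $\mathcal C\times[-L',L']$ into $\Xi_\mu$.

In the coordinates $(\tilde\Omega,L,\theta)$, we obtain a map $\Gamma$ on $\mathcal C\times[-L',L']\times\mathbb T^2$ that sends each torus $\{(a,L)\}\times\mathbb T^2$ to an invariant torus of $\tilde H$. Inverting (11) costs a factor $O(1/\epsilon)$, so $\Gamma-\mathrm{id}$ has sup norm and Lipschitz constant $O(\epsilon^3)$. Extend $\Gamma-\mathrm{id}$ componentwise to $\mathbb R^2\times\mathbb T^2$ with bounds of the same order. Then $\Gamma$ is a homeomorphism, and $\Gamma^{-1}-\mathrm{id}$ satisfies such bounds as well.

Let $\hat\Omega$ be the first component of $\Gamma^{-1}$, and set
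$$
V(z)=\operatorname{meas}\big(\mathcal C\cap(-\infty,\hat\Omega(z)]\big).
$$
For small $(k,\epsilon)$, we have $V=0$ where $E=E_1$ and $V=\operatorname{meas}\mathcal C$ where $E=E_2$.

It remains to prove (9). Consider a time at which (10) holds and both $\hat\Omega(z(t))$ and $V(z(t))$ are differentiable. If $\hat\Omega\notin\mathcal C$, then $\dot V=0$. If $\hat\Omega\in\mathcal C$, then $z(t)$ lies on one of the invariant tori, since $|L|\le L_0<L'$. The flow $\phi^h$ of $\tilde H$ therefore preserves $\hat\Omega$ along the orbit of $z(t)$. Since $z(t+h)=\phi^h(z(t))+hD+o(h)$, we obtain
$$
\frac{d}{dt}\hat\Omega\le d\tilde\Omega(D)+O(\epsilon^3)|D|\le-c'k+C|d|
$$
for a constant $c'>0$. Because $V$ is a nondecreasing 1-Lipschitz function of $\hat\Omega$, (9) follows. ∎

We can now bound solutions for all time. The disturbance may have a persistent part of order $k$ and a part with small integral.

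**Proposition III.3.** Fix a collar, $E_3\in(E_2,E_*)$, $\bar k>0$, and a compact set $\mathcal K\subset\{E<E_1,\ |L|<L_1\}$. There exist $\omega_0,\kappa>0$ such that, if $\omega\ge\omega_0$, $k\in[0,\bar k]$, and
$$
\int_0^\infty(|d(t)|-\kappa k)_+\,dt\le\kappa, \tag{12}
$$
then every solution of (4) starting in $\mathcal K$ satisfies $E<E_3$ for all $t\ge0$.

*Proof.* Since $\Psi=\mathrm{id}+O(\epsilon)$, it suffices to show that the corresponding solution of (8), which starts with $E<E_1$, never reaches $E=E_2$. Suppose that it does, and consider it up to the first such time.

The function $\mathcal L=-\epsilon H\circ\Psi=L+O(\epsilon)$ is exactly conserved by $X_{H\circ\Psi}$. Hence $\dot{\mathcal L}=-k\mathcal L+O(k\epsilon+|d|)$. Variation of constants and (12) give
$$
|L(t)|\le|L(0)|+O(\epsilon+\kappa).
$$
Fix $L_0$ strictly between $\max_{\mathcal K}|L|$ and $L_1$. For small $\epsilon$ and $\kappa$, a segment of the solution then runs from $E=E_1$ to $E=E_2$ within $\mathcal N\cap\{|L|\le L_0\}$.

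Suppose that $k\le k_0$ and $\kappa\le c$. The function in Lemma III.2 increases by at least $c$ along this segment. By (9) and (12), it increases by at most $C\kappa$. This is a contradiction for small $\kappa$.

Suppose instead that $k\in[k_0,\bar k]$. We use the rotation invariant function $V=E+\lambda\,q\cdot p$, which satisfies
$$
\dot V=-(k-\lambda)|p|^2-2\lambda W'(|q|^2)|q|^2-\lambda k\,q\cdot p+O(\epsilon+|d|).
$$
Recall that $W'\ge W'(0)>0$ and that $k_0$ does not depend on $\epsilon$. We can therefore fix $\lambda>0$ so that the explicit terms are bounded above on $\mathcal N$ by a negative constant, and so that $|V-E|\le(E_2-E_1)/4$ there. For small $\epsilon$ and $\kappa$, we get $\dot V\le C(|d|-\kappa k)_+$. Since $V$ must increase by at least $(E_2-E_1)/2$, we reach the same contradiction. ∎

Let $B(r,v)$ denote the set of initial states with $|x(0)|\le r$ and $|\dot x(0)|\le v$.

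**Theorem III.4.**

(a) For every $\alpha>1$ and $0\le r<\nu<1$, there exists $v>0$ such that $B(r,v)$ is uniformly confinable to radius $\nu$.

(b) If $\alpha\ge3/2$, then for every $r<1$ and $v>0$, the set $B(r,v)$ is uniformly confinable to some radius $\nu<1$.

(c) If $1<\alpha<3/2$, then $B(0,v)$ is uniformly confinable to some radius $\nu<1$ if and only if $v^2/2<E_*$.

*Proof.* In each positive statement, we first choose a collar with $B(r,v)\subset\{E<E_1,\ |L|<L_1\}$. For (a), take $W(r^2)<E_1<E_2<E_3=W(\nu^2)$, then a small $L_1$, and then a small $v$. For (b), take $L_1>rv$ and a large $E_1$. For (c), $L=0$ on $B(0,v)$, so we take $v^2/2<E_1<E_2<E_*$ and a small $L_1$. In (b) and (c), choose any $E_3\in(E_2,E_*)$ and define $\nu$ by $W(\nu^2)=E_3$. Let $\omega_0$ and $\kappa$ be given by Proposition III.3.

Given $\gamma$, choose a $C^1$ function $\zeta$ with compact support in $(0,1)$ such that $\|\zeta-\gamma'\|_{L^1}\le\kappa/2$. Set $\eta(t)=\zeta(t/T)/T$. Then $z(0)=(x(0),\dot x(0))$, and
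$$
\int_0^\infty\big(|\eta-\dot\gamma_T|+|\dot\eta|\big)\,dt\le\frac\kappa2+\frac{\|\zeta'\|_{L^1}}T,\qquad k|\eta|\le\frac{k\|\zeta\|_\infty}T.
$$
Thus (12) holds for all $T\ge T_0$, with $T_0$ independent of $k$ and $\omega$. It follows that $W(|q|^2)\le E<E_3$, so $|x-\gamma_T|<\nu$ for all time.

For the converse in (c), take $k=0$, $\gamma\equiv0$, and a follower that starts at the origin with speed $v$, where $v^2/2\ge E_*$. In the fixed frame, the averaged solution moves along a ray and reaches radius $(1+\nu)/2$ in finite time. By finite-time averaging [16, Ch. 10], the true solution passes radius $\nu$ for all large $\omega$. ∎

**Remark III.5.** With $\eta=0$, Proposition III.3 also covers a target that moves forever along an arbitrary path with speed at most $\kappa k$. The required frequency is again independent of $k\in[0,\bar k]$.

## IV. Frequency Analysis

We now determine how far the frequency can be lowered. Set $b=2\alpha-1$, and define the strictly convex function
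$$
G(R)=(\omega^2R+AR^{-b})^2+k^2\omega^2R^2,\qquad R>0.
$$
The inequality $G(R)\le\omega^4+k^2\omega^2$ is equivalent to
$$
A^2\omega^{-2}R^{-2b}+2AR^{1-b}\le(1-R^2)(\omega^2+k^2). \tag{13}
$$
Every solution has $R<1$. There is none for small $\omega$, and a solution remains one, with strict inequality, when $\omega$ or $k$ increases. We define $\omega_*(k)$ to be the least $\omega$ for which (13) has a solution.

For $k=0$, the condition is $A\le\omega^2R^b(1-R)$, which gives the formula in (1). A solution for $(\omega^2,k)$ is also a solution for $(\omega^2+k^2,0)$. Together with monotonicity in $k$, this gives the bounds in (1).

The following lemma provides the multiplier for the lower bound, in normalized units.

**Lemma IV.1.** Suppose that $\omega=1$ and that $G$ is minimal at $R=1$. Let $n=2(1+A)+k^2$. There is a bounded positive $C^1$ function $g$ on $(0,\infty)$ such that $g'\ge-k^2/2$ and
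$$
2gAR^{-b}-g^2+2n-\frac{n^2}{N}\ge G(1),\qquad N(R):=2Rg+k^2R^2. \tag{14}
$$

*Proof.* Let $m=bA$. The condition $G'(1)=0$ reads $k^2=(1+A)(m-1)$. Hence $m\ge1$ and $k^2\le m^2-1$. Set
$$
g_1=m-\sqrt{m^2-k^2},\qquad g_0=1+A-g_1.
$$
Then $g_1(2m-g_1)=k^2$ and $2m-g_1\ge m+1\ge2$. It follows that $0\le2g_1\le k^2$ and $g_0>0$.

Let $R_0=\sqrt{2g_1}/k\le1$ if $k>0$. If $k=0$, then $g_1=0$ and we let $R_0=0$. Define $g=g_0+g_1/R$ for $R\ge R_0$, and continue it to $R<R_0$ by its tangent line, which has slope $-k^2/2$.

Bernoulli's inequality gives $AR^{-b}\ge A+m(1/R-1)$. It therefore suffices to prove that $KN\ge n^2$, where
$$
K(R)=2g\big(A+m(1/R-1)\big)-g^2+2n-G(1).
$$
For $R\ge R_0$, the function $K$ is a quadratic polynomial in $1/R$. Its leading coefficient is $k^2$, and its value and derivative at $1/R=1$ are $n$ and $2k^2+2g_0$. Hence
$$
K=2g_1+2g_0R^{-1}+k^2R^{-2},\qquad N=2g_1+2g_0R+k^2R^2.
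$$
The Cauchy–Schwarz inequality gives $KN\ge(2g_1+2g_0+k^2)^2=n^2$.

On $(0,R_0]$, the ratio $N/R$ is constant. On this interval, $g\ge g_1/R_0=k^2R_0/2$, so
$$
(RK)''=k^2\big(2(g+m-A)-k^2R/2\big)\ge0.
$$
Also, $(RK)'(R_0)=2g_1-k^2/R_0^2\le0$. Thus $RK$ is nonincreasing on $(0,R_0]$, and $KN\ge K(R_0)N(R_0)\ge n^2$ there. ∎

The next proposition does not assume (3). It bounds the effort that any leader needs in order to keep circling a follower at the rate $\omega$.

**Proposition IV.2.** Let $x_l$ be any $C^2$ path, let $x$ solve (2), and write $y=x_l-x=Re^{i\phi}$. Suppose that on $[0,t_1]$,
$$
0<R\le2,\qquad|\phi-\omega t|\le\pi/2,\qquad|\ddot x_l+k\dot x_l|^2\le\min G-\delta
$$
for some $\delta>0$. Then $t_1$ is bounded by a constant that depends only on $A,\alpha,k,\omega,\delta$ and, continuously, on $(y(0),\dot y(0))$.

*Proof.* Rescale time and length so that $\omega=1$ and $G$ is minimal at $R=1$. This changes $A$, $k$, $\delta$, and the upper bound on $R$, but it preserves the form of the equations and hypotheses.

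Write $f=\ddot x_l+k\dot x_l=(f_1+if_2)e^{i\phi}$ and $\mathcal E=\frac12|\dot y|^2+U(y)\ge0$. From $\ddot y+k\dot y=-\nabla U(y)+f$, we obtain
$$
\ddot R=R\dot\phi^2-k\dot R+AR^{-b}+f_1,\qquad\dot{\mathcal E}=-k(\dot R^2+R^2\dot\phi^2)+f_1\dot R+f_2R\dot\phi.
$$
With $g$ and $n$ from Lemma IV.1, define
$$
\Lambda=2g(R)\dot R-2k\mathcal E-2n(\phi-t).
$$
Differentiating and completing squares gives the identity
$$
\begin{aligned}
\dot\Lambda+|f|^2={}&(f_1+g-k\dot R)^2+(f_2-kR\dot\phi)^2+(k^2+2g')\dot R^2\\
&+N\Big(\dot\phi-\frac nN\Big)^2+2gAR^{-b}-g^2+2n-\frac{n^2}N.
\end{aligned}
$$
By Lemma IV.1, the right-hand side is at least $G(1)$. Hence $\dot\Lambda\ge\delta$. On the other hand, $\Lambda\le2g(R)\dot R+n\pi$. Integrating,
$$
\Lambda(0)\,t_1+\tfrac12\delta t_1^2\le2\,\sup g\,\sup R+n\pi t_1,
$$
which bounds $t_1$. ∎

For the converse, we use solutions that rotate with the leader.

**Lemma IV.3.** Let $\omega\ge\omega_*(k)$. Then system (4) with $d=0$ has an equilibrium with $|q|<1$. If $\omega>\omega_*(k)$ and $k>0$, this equilibrium is exponentially stable. If $k=0$, it is Lyapunov stable for all $\omega\in(\omega_*(0),\infty)$ outside a discrete subset of this interval.

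*Proof.* Let $R$ be the largest solution of $G(R)=\omega^4+k^2\omega^2$, and let $a=AR^{-2\alpha}$. Set
$$
q=\frac{a}{a+\omega^2-ik\omega},\qquad p=i\omega q.
$$
Then $|q|<1$ and $|1-q|=R$, and substitution shows that $(q,p)$ is an equilibrium.

In axes parallel and perpendicular to $1-q$, the Jacobian of the force is $\operatorname{diag}(-ba,a)$. In terms of $w=\lambda^2+k\lambda$, the characteristic equation for the eigenvalues $\lambda$ is $w^2+2\beta_1w+\beta_0=0$, where
$$
\beta_1=\omega^2+(\alpha-1)a,\qquad\beta_0=(\omega^2-ba)(\omega^2+a)+k^2\omega^2=\frac{G'(R)}{2R}.
$$
If $\omega>\omega_*(k)$, then $\beta_0>0$ by convexity. Moreover,
$$
\beta_1^2-\beta_0=\alpha^2a^2+4(\alpha-1)a\omega^2-k^2\omega^2. \tag{15}
$$

Let $k>0$. Both roots of $\lambda^2+k\lambda=w$ have negative real part if and only if $(\operatorname{Im}w)^2<-k^2\operatorname{Re}w$. Real roots $w$ are negative, so they satisfy this condition. For nonreal roots, (15) gives $(\operatorname{Im}w)^2<k^2\omega^2<k^2\beta_1=-k^2\operatorname{Re}w$. Exponential stability follows.

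Let $k=0$. By (15), the eigenvalues are $\pm i\sigma_1$ and $\pm i\sigma_2$ with $\sigma_1>\sigma_2>0$. We show in the Appendix that, outside a discrete set of $\omega$, the Hamiltonian has the Birkhoff normal form
$$
\sigma_1I_1-\sigma_2I_2+H_2(I_1,I_2)+O(|z|^5),\qquad H_2(\sigma_2,\sigma_1)\ne0, \tag{16}
$$
where $H_2$ is a quadratic form in the actions. Arnold's theorem [8], [17] states that an equilibrium of an analytic Hamiltonian of the form (16) is Lyapunov stable. ∎

**Theorem IV.4.** Let $A>0$, $\alpha>1$, and $k\ge0$, and let the leader follow (3).

(a) Suppose that $\omega<\omega_*(k)$. For every $C^2$ trajectory and every compact set of initial states with $|x(0)|<1$, there exist $t_1<T_0$ such that, for all $T\ge T_0$, every follower starting in this set ceases to be confined by time $t_1$.

(b) For $\gamma\equiv0$, some follower is confined for all time if and only if $\omega\ge\omega_*(k)$.

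(c) Suppose that $\omega>\omega_*(k)$ and $k>0$. There is a nonempty open set of initial states that are confined for all time, for every $C^1$ trajectory and all sufficiently large $T$.

(d) Suppose that $k=0$ and $\gamma\equiv0$. For all $\omega\in(\omega_*(0),\infty)$ outside a discrete subset, a nonempty open set of initial states is confined for all time.

*Proof.* While a follower is confined, $x_l-x=e^{i\omega t}(1-q)$ with $|q|<1$. Hence $0<R<2$ and $|\phi-\omega t|<\pi/2$. For a $C^2$ trajectory, we have $|\ddot x_l+k\dot x_l|^2=\omega^4+k^2\omega^2+O(1/T)$ on $[0,T]$. If $\omega<\omega_*(k)$, then $\omega^4+k^2\omega^2<\min G$, so Proposition IV.2 gives (a).

Parts (b) and (d) follow from (a) and Lemma IV.3. For (c), take $\eta=0$ in (4), so that $|d|\le\|\gamma'\|_\infty/T$. Solutions that start near an exponentially stable equilibrium remain near it under sufficiently small bounded disturbances [16, Lemma 9.2]. ∎

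**Remark IV.5.** The simulations in [1] use $A=1$, with $(\alpha,k,\omega)=(10,0.05,10)$ and $(5,0.03,20)$. By (1), the corresponding critical frequencies are $7.28$ and $5.08$, to two decimal places. The first simulation therefore runs within a factor of $1.4$ of the frequency below which no follower can be held about a stationary target.

## V. Conclusion

We showed that the circling strategy of [1] does not depend on damping: its frequency and traversal time can be chosen uniformly for $k\in[0,\bar k]$, and the followers can start far from the target. We also found the exact frequency $\omega_*(k)$ below which the strategy loses every follower.

The frequency $\omega_0$ in Theorem III.4 must be at least $\omega_*(0)$, but our proof does not give its value. The open sets in Theorem IV.4 surround a circular motion and need not contain the rest state at the target. Finding the least frequency that confines a prescribed set of initial states remains open. Another direction is the extension to three dimensions, where KAM tori no longer separate the energy surfaces.

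## Appendix

*Proof of Lemma III.1(c).* Let $\Delta=u_2-u_1$ and $u=u_1+s\Delta$. All second and third divided differences of $Y$ on $[0,1)$ are positive. Hence $Q_s$ increases with $s$, and the recursion for divided differences gives
$$
\frac{\partial Q_s}{\partial u_1}=Y[u_1,u_1,u_2,u]+(1-s)Y[u_1,u_2,u,u]\le\frac{2Q_s}\Delta,
$$
$$
\frac{\partial Q_s}{\partial u_2}\ge Y[u_1,u_2,u_2,u]\ge\frac{Q_1-Q_s}\Delta.
$$
At fixed $L$, we have $\partial_Eu_1=-u_1/(\Delta Q_0)$ and $\partial_Eu_2=u_2/(\Delta Q_1)$. Setting $h_s=Q_0/Q_s\in(0,1]$ and differentiating (5), we obtain
$$
-2\sqrt2\,\Delta^2Q_0^{3/2}\,\partial_E\tau\ge\int_0^1h_s^{1/2}\big(u_2(h_s-h_1)-2u_1\big)\frac{ds}{\sqrt{s(1-s)}}. \tag{17}
$$

Since $E_*=\infty$, we may take any sequence with $E\to\infty$ and $|L|\le L_1$. Then $P(u)/E\to u$ in $C^1$ on compact subsets of $[0,1)$. Hence the pairs are eventually regular, $u_1\to0$, $u_2\to1$, and $Q_s/E\to1/(1-s)$ for $0\le s<1$. It follows that $h_s\to1-s$, and by monotonicity $h_1\to0$.

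By dominated convergence, the right-hand side of (17) tends to $\int_0^1(1-s)s^{-1/2}ds>0$. Thus $\partial_E\Omega>0$ eventually. Finally, $\tau\le\pi/\sqrt{2Q_0}\to0$. The sequence was arbitrary, so these statements are uniform in $L$. ∎

*Verification of (16).* Let $k=0$. The equilibrium and its four simple eigenvalues depend analytically on $\omega\in(\omega_*(0),\infty)$. In particular, the signs in the quadratic normal form are constant on this interval.

Let $\omega\to\infty$. Then $R>1/2$ eventually, so $a=O(1)$ and the equilibrium tends to $z=0$. By (7), $\epsilon H\circ\Psi=-L+O(\epsilon)$ has a unique critical point in a fixed small ball about the origin. Since $E_\epsilon$ is rotation invariant, it is even. This critical point and the cubic terms of $H\circ\Psi$ at it are therefore $O(\epsilon^{20})$.

Up to $O(\epsilon)$, the quadratic part of $H\circ\Psi$ is
$$
-\omega L+\tfrac12|p|^2+W'(0)|q|^2=(\omega+\sigma_0)I_1-(\omega-\sigma_0)I_2,\qquad\sigma_0^2=2W'(0),
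$$
in fixed linear symplectic coordinates. The corresponding eigenvalues are separated by at least $2\sigma_0$, so a further change $\mathrm{id}+O(\epsilon)$ diagonalizes the exact quadratic part. This gives the signs in (16). It also shows that $\sigma_1/\sigma_2\to1$, so the resonances $\sigma_1=2\sigma_2$ and $\sigma_1=3\sigma_2$ occur only on a discrete set.

The divisors used to remove the cubic terms are of order $\omega$. Hence $H_2$ converges to the angular mean of $\frac12W''(0)|q|^4$, which is positive at $I_1=I_2=1$. Thus $H_2(\sigma_2,\sigma_1)>0$ for large $\omega$.

On the whole interval, the only cubic divisor that can vanish is $\sigma_1-2\sigma_2$. The function $(\sigma_1-2\sigma_2)H_2(\sigma_2,\sigma_1)$ is therefore analytic in $\omega$ and not identically zero, so its zeros are isolated. ∎

## References

[1] K. Elamvazhuthi, S. Wilson, and S. Berman. Confinement control of double integrators using partially periodic leader trajectories. *American Control Conference*, 2016. arXiv:1510.00109.

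[2] A. Bressan, M. Mazzola, and K. T. Nguyen. Approximation of sweeping processes and controllability for a set valued evolution. arXiv:1805.09125.

[3] D. Ko and E. Zuazua. Asymptotic behavior and control of a "guidance by repulsion" model. arXiv:1911.01133.

[4] L. Petruzziello, C. Fioravanti, and G. Oliva. Distributed containment of a compromised agent through repulsive cages. arXiv:2607.01230.

[5] R. K. Singh and D. Chakraborty. Planar herding of multiple evaders with a single herder. arXiv:2505.10048.

[6] O. N. Kirillov and M. Levi. Rotating saddle trap as Foucault's pendulum. arXiv:1501.03658.

[7] R. Rossignoli and A. M. Kowalski. Stability, complex modes and non-separability in rotating quadratic potentials. arXiv:1112.1311.

[8] V. I. Arnold. The stability of the equilibrium position of a Hamiltonian system of ordinary differential equations in the general elliptic case. *Soviet Math. Dokl.*, 2, 1961.

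[9] V. I. Arnold, V. V. Kozlov, and A. I. Neishtadt. *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed. Springer, 2006.

[10] J. Pöschel. Integrability of Hamiltonian systems on Cantor sets. *Comm. Pure Appl. Math.*, 35, 1982.

[11] R. Calleja, A. Celletti, and R. de la Llave. A KAM theory for conformally symplectic systems: efficient algorithms and their validation. *J. Differential Equations*, 255, 2013.

[12] C. S. Morawetz. Time decay for the nonlinear Klein–Gordon equation. *Proc. Roy. Soc. A*, 306, 1968.

[13] I. Tobasco, D. Goluskin, and C. R. Doering. Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems. *Phys. Lett. A*, 382, 2018.

[14] M. Hénon. L'amas isochrone. *Ann. Astrophys.*, 22, 1959.

[15] J. Pöschel. A lecture on the classical KAM theorem. *Proc. Sympos. Pure Math.*, 69, 2001.

[16] H. K. Khalil. *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

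[17] K. R. Meyer and D. S. Schmidt. The stability of the Lagrange triangular point and a theorem of Arnold. *J. Differential Equations*, 62, 1986.
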